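# Semi-supervised inference using unlabeled moments: minimal sparsity and the value of third moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference for a mean under covariate-dependent labeling when the unlabeled sample is known only through its moments. Let $N$ be the expected labeled sample size, $d$ the dimension, and $s_\alpha,s_\beta$ the sparsity levels of a logistic propensity model and a linear outcome model. We construct one estimator that uses only the unlabeled mean. Its rate is $N^{-1/2}+\min(s_\alpha,s_\beta)\log d/N$ if the outcome model is correct, and $N^{-1/2}+s_\alpha\log d/N$ if the propensity model is correct. This removes the product sparsity condition of Yu, Qi and Zhang (2024), and both rates are minimax. For a sufficiently large unlabeled sample, we then determine what further moments provide. The covariance matrix does not improve either rate. Third moments improve the second: with a sparse but misspecified outcome model, the threshold for root-$N$ inference rises from $s_\alpha\approx N^{1/2}$ to $s_\alpha\approx N^{2/3}$. Individual records give no further gain in rate, up to one logarithmic factor.

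## 1. Introduction

### 1.1 Background and motivation

Outcomes are often recorded for a selected group, while the wider population is described only by covariate summaries. Yu, Qi and Zhang (2024) showed that high-dimensional, model doubly robust inference is possible in this setting. With $n$ observations, of which $N$ are labeled on average, their main result (Theorem 3) requires

$$s_\alpha s_\beta=o\big[N/\{\log n\,(\log d)^2\}\big].\tag{1}$$

If only the propensity model is correct, it also requires

$$s_\alpha=o(N^{1/2}/\log d).\tag{2}$$

We ask which of these conditions is a price of using summaries. We find that (1) can be dropped. The order in (2) cannot be relaxed given means, or given means and covariances from a large sample. It can be relaxed given third moments.

### 1.2 Related literature

In fixed dimension, entropy balancing gives doubly robust inference from target moments (Zhao and Percival, 2017; Sheng, Sun and Huang, 2026). In high dimensions, the weights of Athey, Imbens and Wager (2018) need only the target mean, but require a correct outcome model with $s_\beta=o(N^{1/2}/\log d)$. Yu, Qi and Zhang (2024) allow either model to be wrong by using calibrated losses, as in Tan (2020) and Smucler, Rotnitzky and Robins (2019).

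More is known with individual records. For two correct models, Bradic, Wager and Zhu (2019) obtain efficiency if $s_\beta=o(N^{1/2}/\log d)$ and $s_\alpha=o(N/\log d)$, or if (2) holds and $s_\beta=O(N^{3/4}/\log d)$. Zhang, Chakrabortty and Bradic (2023) develop this approach under misspecification and decaying labeling probabilities. Wang and Shah (2024) allow an arbitrary outcome regression under (2). Liu, Wang and Wang (2023) give one estimator that is valid whenever one model is both correct and ultra-sparse, and leave efficiency open. The last two methods fit a correction for each record and exploit the randomness of the labels given all covariates. They cannot be computed from moments.

Higher-order bias correction goes back to Robins et al. (2008). Mackey, Syrgkanis and Zadik (2018) obtained a sparsity exponent of $2/3$ in the partially linear model, by a different mechanism. Our lower bounds use the sparse-mixture method of Cai and Guo (2017); see also Javanmard and Montanari (2018) and Bradic, Chernozhukov, Newey and Zhu (2019).

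### 1.3 Our contributions

Theorem 1 gives root-$N$ inference when only one working model is ultra-sparse. The point estimator uses only the unlabeled mean and runs in linear time. It has the same asymptotic variance as the estimator of Yu, Qi and Zhang throughout their range. Compared with Liu, Wang and Wang (2023), it also covers a dense correct outcome model paired with a sparse incorrect propensity model, and it attains the efficient variance when both models are correct and estimable.

Theorem 2 uses third moments to go beyond (2), which all the results above require when the outcome model is misspecified. Theorem 3 gives matching lower bounds. With $\lambda^2=\log d/N$, the minimax rates are as follows.

| Unlabeled information | Correct outcome model | Correct propensity model |
|---|---|---|
| Mean, or mean and covariance | $N^{-1/2}+(s_\alpha\wedge s_\beta)\lambda^2$ | $N^{-1/2}+s_\alpha\lambda^2$ |
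| Three moments, or all records | $N^{-1/2}+(s_\alpha\wedge s_\beta)\lambda^2$ | $N^{-1/2}+(s_\alpha\wedge s_\beta)\lambda^2+(s_\alpha\lambda^2)^{3/2}$ |

The table holds under the growth conditions of Theorems 2 and 3. In the right column, the claims about covariances and third moments need a large unlabeled sample. The upper bound has an extra factor $\log N$ on the term $(s_\alpha\lambda^2)^{3/2}$.

### 1.4 Notation

We write $x[i]$ for a coordinate of $x$, and $x_T$ for its restriction to a set $T$. Soft thresholding, $S_t(x)=\operatorname{sign}(x)(|x|-t)_+$, acts coordinatewise. Clipping to $[-B,B]$ is written $[x]_B$. Constants $c,C>0$ do not depend on $n$, $d$ or the sparsity levels. Limits are taken along arbitrary sequences of laws that satisfy the assumptions with fixed constants, so the conclusions are uniform.

## 2. Correcting selection bias with the unlabeled mean

### 2.1 Problem setup

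Let $(\Gamma_i,X_i,Y_i)_{i\le n}$ be independent copies of $(\Gamma,X,Y)$, where $X\in\mathbb R^d$ and $X[1]=1$. We observe the $n_L$ pairs $(X_i,Y_i)$ with $\Gamma_i=1$. For the remaining $n_U$ units, we observe the covariate mean $\bar X_0$. Their covariance matrix $\hat\Sigma_0$ is used in this section only for standard errors.

Let $P_j$, $E_j$ and $\operatorname{var}_j$ refer to the law of $(X,Y)$ given $\Gamma=j$. Let $\mathbb P_L$ and $\mathbb P_U$ be the labeled and unlabeled sample averages. Put

$$\gamma_n=P(\Gamma=1),\qquad N=n\gamma_n,\qquad \lambda=(\log d/N)^{1/2},\qquad \zeta=E_0X.$$

Throughout, $d\to\infty$ and $\log d\le N^{1/2}$. The targets are $\theta_g=EY$ and $\theta_t=E_0Y$.

**Assumption 1 (Missing at random).** $\Gamma\perp Y\mid X$, and $P(\Gamma=1\mid X)>0$ almost surely.

Define

$$a^*=\arg\min_a\{E_1e^{X^\top a}-\zeta^\top a\},\qquad r=e^{X^\top a^*},\qquad \beta^*=\arg\min_\beta E_1r(Y-X^\top\beta)^2,$$

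and $w=Y-X^\top\beta^*$. These are the working parameters of Yu, Qi and Zhang: their $\alpha^*_{PS}$ equals $-a^*$ with $\log\{\gamma_n/(1-\gamma_n)\}$ added to the intercept. Let $s_\alpha,s_\beta\in\{1,\dots,d\}$ be upper bounds on $\|a^*\|_0$ and $\|\beta^*\|_0$.

**Assumption 2.** There are constants $k_0,c_0,\sigma,\kappa,v_0>0$ such that:

(a) $k_0\le r\le k_0^{-1}$ almost surely, and $1-\gamma_n\ge c_0$.

(b) $\|X^\top u\|_{\psi_2}\le\sigma\|u\|_2$ for all $u$ under $P_0$ and $P_1$, and $E_1XX^\top\succeq\kappa I$.

(c) $E_1Y^8\le\sigma^8$ and $E_1w^2\ge v_0$.

Their Assumption 5 implies this one after a change of constants. The two forms of correct specification are

$$\text{(OR)}\quad E(Y\mid X)=X^\top\beta^*,\qquad\qquad\text{(PS)}\quad dP_0/dP_1=r.$$

Condition (PS) says that the propensity score is logistic. The first-order conditions are $E_1rX=\zeta$ and $E_1rXw=0$. Hence, under either (OR) or (PS),

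$$\theta_t=\zeta^\top\beta^*=E_1rY.\tag{3}$$

### 2.2 Methodology

For tuning constants $B,\eta,\Lambda$, set $J=\lceil(\log N)^2\rceil$ and

$$\phi(t)=1+\int_0^t e^{[x]_B}\,dx,\qquad t_j=\Lambda j^2\lambda,\qquad \tilde t_j=\Lambda\lambda/j^2.$$

Thus $\phi=\exp$ on $[-B,B]$, and $\phi'$ is Lipschitz with values in $[e^{-B},e^B]$.

Step 1: Split the labeled sample into halves. Each half serves in turn as the training set for Steps 2–4. From a training set of size $n'$, take disjoint batches indexed by $l\in\{1,2,3\}$ and $j\le J$, of sizes $\lfloor n'/(6j^2)\rfloor$. Write $\mathbb P_{l,j}$ for the batch averages.

Step 2: Starting from $a_{J+1}=0$, compute for $j=J,\dots,1$

$$a_j=S_{t_j}\big[a_{j+1}+\eta\{\bar X_0-\mathbb P_{1,j}\,\phi(X^\top a_{j+1})X\}\big].$$

Round each coordinate of $a_1$ to the nearest multiple of $\lambda/d$ to obtain $\hat a$. Put $\hat v=\phi'(X^\top\hat a)$.

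Step 3: Starting from $b_{J+1}=0$, compute for $j=J,\dots,1$

$$b_j=S_{t_j}\big[b_{j+1}+\eta\,\mathbb P_{2,j}\,\hat vX(Y-X^\top b_{j+1})\big].$$

Step 4: For a starting vector $g$, define

$$z_1=S_{\tilde t_1}(g),\qquad z_j=S_{\tilde t_j}\big(z_{j-1}-\eta\,\mathbb P_{3,j}\,\hat vXX^\top z_{j-1}\big),\qquad \hat c=\eta\sum_{j=1}^Jz_j.$$

Let $\hat c_\alpha$ be the output for $g=\bar X_0-\mathbb P_{3,1}\phi(X^\top\hat a)X$. Let $\hat c_\beta$ be the output for $g=\mathbb P_{3,1}\hat vX(Y-X^\top b_1)$. Set

$$\hat\omega=\phi(X^\top\hat a)+\hat vX^\top\hat c_\alpha,\qquad \hat\beta=b_1+\hat c_\beta.$$

Step 5: Evaluate $\hat\psi=\hat\omega\,(Y-X^\top\hat\beta)$ at each labeled observation, using the fit from the other half. Let $\hat\beta_{\rm av}$ be the average over labeled observations of the coefficient vector used. The estimators are

$$\hat\theta_t=\bar X_0^\top\hat\beta_{\rm av}+\mathbb P_L\hat\psi,\qquad \hat\theta_g=(n_L/n)\,\mathbb P_LY+(n_U/n)\,\hat\theta_t.$$

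With $\hat\pi=0$ for $\theta_t$ and $\hat\pi=n_L/n$ for $\theta_g$, the variance estimator is

$$\hat V=\frac{\widehat{\operatorname{var}}_L\{\hat\pi Y+(1-\hat\pi)\hat\psi\}}{n_L}+\frac{(1-\hat\pi)^2\,\hat\beta_{\rm av}^\top\hat\Sigma_0\hat\beta_{\rm av}}{n_U}+\frac{\hat\pi(1-\hat\pi)(\mathbb P_LY-\hat\theta_t)^2}{n}.$$

Steps 2 and 3 are iterative soft thresholding (Daubechies, Defrise and De Mol, 2004). Step 4 is a thresholded version of the stochastic Neumann series of Agarwal, Bullins and Hazan (2017).

### 2.3 Asymptotic theory

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $B\ge1+\log(1/k_0)$, $0<\eta\le e^{-B}\sigma^{-2}$ and a sufficiently large $\Lambda$. Suppose either that (OR) holds and $s=s_\alpha\wedge s_\beta$, or that (PS) holds and $s=s_\alpha$. For each $\theta\in\{\theta_g,\theta_t\}$:*

*(a) $\hat\theta-\theta=O_p(N^{-1/2}+s\log d/N)$.*

*(b) Suppose $s=o(N^{1/2}/\log d)$, and either $s_\alpha=o(N/\log d)$ or $\operatorname{var}(Y\mid X)\ge v_0$ almost surely. Then $\hat V=O_p(N^{-1})$ and $\hat V^{-1/2}(\hat\theta-\theta)\to_d\mathcal N(0,1)$.*

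*(c) If, in addition, $s_\alpha\vee s_\beta=o(N/\log d)$, then $n\hat V$ is ratio-consistent for, respectively,*

$$\sigma_g^2=\operatorname{var}\Big[X^\top\beta^*+\Gamma\Big\{1+\frac{1-\gamma_n}{\gamma_n}r\Big\}w\Big],\qquad \sigma_t^2=\frac{E_1r^2w^2}{\gamma_n}+\frac{\operatorname{var}_0(X^\top\beta^*)}{1-\gamma_n}.$$

The hypotheses of Theorem 3 of Yu, Qi and Zhang imply those of (b) and (c), and $\sigma_g^2,\sigma_t^2$ are the variances in that theorem. When both models are correct, these are the efficiency bounds for individual-level data. Part (c) therefore also extends the range $s_\beta=O(N^{3/4}/\log d)$ of Bradic, Wager and Zhu (2019) to $s_\beta=o(N/\log d)$. Under (2), part (b) allows $s_\beta=d$. The second condition in (b) serves only to keep the variance away from zero.

**Remark 1 (Population balance).** The key property of Step 4 is that, without any sparsity,

$$\|E_1\hat\omega X-\zeta\|_\infty+\|E_1\hat vX(Y-X^\top\hat\beta)\|_\infty\le C\lambda\tag{4}$$

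with probability tending to one. Pairing sup-norm balance with an $\ell_1$ error bound is the argument of Athey, Imbens and Wager (2018) and Bradic, Wager and Zhu (2019). Correcting both fits is the idea of Liu, Wang and Wang (2023). Their balance holds in the sample. Here it holds in the population, for a linear fit whose unlabeled average can be computed from $\bar X_0$.

**Remark 2 (Reusing the unlabeled mean).** The vector $\bar X_0$ cannot be split, and $\hat\beta$ depends on it through $\hat a$. Yu, Qi and Zhang compare their fit with an oracle fit in $\ell_1$ norm, which produces the product $s_\alpha s_\beta$. We keep their oracle device but compare in $\ell_2$ norm. We then take a union bound over the $\exp(Cs_\alpha\log d)$ possible values of $\hat a$.

## 3. Going beyond ultra-sparsity with third moments

### 3.1 Problem setup

Suppose now that (PS) holds and that all unlabeled sample moments of order at most three are available. Write $\Delta=\hat a-a^*$. Under a misspecified outcome model, the bias of $\hat\theta_t$ contains $\frac12E_0w(X^\top\Delta)^2$. We cancel this term by adding a quadratic polynomial $q$ to the outcome fit. To avoid creating a new first-order bias, we need $E_0qX\approx0$, which is a condition on third moments.

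In this section the bounds $s_\beta\le s_\alpha$ are known. For tuning constants $A$ and $\nu_0$, put

$$\epsilon=s_\alpha^{1/2}\lambda,\qquad \ell=A\log N,\qquad \tau=\ell\epsilon,\qquad \nu=\nu_0\epsilon/\ell.$$

Let $\mathcal N_k$ be a union of symmetric $1/2$-nets of the unit spheres of the coordinate subspaces of dimension $k\wedge d$, chosen with $|\mathcal N_k|\le(10d)^k$. Every $k$-sparse unit vector lies in $2\operatorname{conv}\mathcal N_k$.

### 3.2 Methodology

Split the labeled sample into five parts of nearly equal size.

Step 1: On the first part, compute $\hat a,\hat c_\alpha,\hat v,\hat\omega$ as in Section 2.2. Put $k=s_\alpha+\|\hat a\|_0+\|\hat c_\alpha\|_0$ and

$$\mathcal F=\{(X^\top u)(X^\top u'):u,u'\in\mathcal N_k\}.$$

The next two steps use the following *learner*. Its inputs are a response $W$ and a map $Q$ from $\operatorname{conv}\mathcal F$ to quadratic polynomials. Starting from the uniform distribution $p_1$ on $\mathcal F$, it passes once through a part of the data and sets

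$$g_i=\sum_{f\in\mathcal F}p_i(f)f,\qquad q_i=Q(g_i)/\tau,$$

$$\xi_i(f)=\hat v(X_i)\,[f(X_i)]_\ell\,[W_i-q_i(X_i)]_{2/\epsilon},\qquad p_{i+1}(f)\propto p_i(f)e^{\nu\xi_i(f)}.$$

It returns the average of the $q_i$.

Step 2: For each $u\in\mathcal N_{2s_\beta}$, run the learner on the second part with $W_u=(X^\top u)Y$ and $Q(g)=g$, obtaining $q_u$. Divide the third part into $\lceil24s_\beta\log(10d)\rceil$ equal groups. Let $\hat\mu_u$ be $\mathbb P_Uq_u$ plus the median of the group means of $\hat v(W_u-q_u)$. Choose

$$\check\beta\in\arg\min_{\|b\|_0\le s_\beta}\ \max_{u\in\mathcal N_{2s_\beta}}\big|\hat\mu_u-u^\top(\mathbb P_UXX^\top)b\big|.$$

Step 3: Run the learner on the fourth part with $W=Y-X^\top\check\beta$ and $Q(g)=g-X^\top b(g)$, where

$$b(g)\in\arg\min_b\big\{\tfrac12\mathbb P_U(X^\top b)^2-b^\top\mathbb P_UXg+\|b\|_1/N\big\}.\tag{5}$$

Call the output $q$, and put $\hat m=X^\top\check\beta+q$. Third moments enter only through (5).

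Step 4: Let $\tilde\theta$ be $\mathbb P_U\hat m$ plus the mean of $\hat\omega(Y-\hat m)$ over the fifth part. Let $\tilde V$ be the sample variance of these last terms divided by their number.

The learner is a form of exponentiated gradient descent (Kivinen and Warmuth, 1997). Making residuals nearly uncorrelated with a class of tests is called multiaccuracy (Hébert-Johnson et al., 2018). Kim et al. (2022) apply that notion to covariate shift, and Lee et al. (2022) obtain such guarantees by exponential weights. Here the fit must also be a polynomial with bounded variance that is nearly orthogonal to $X$.

### 3.3 Asymptotic theory

**Theorem 2.** *Let Assumptions 1 and 2 and (PS) hold. Choose $B,\eta,\Lambda$ as in Theorem 1, $A$ sufficiently large and $\nu_0>0$ sufficiently small. Suppose*

$$s_\alpha\ge s_\beta\vee(N^{1/2}/\log d),\qquad \epsilon\log N\to0,\qquad n\gg N^4(\log d)^5.$$

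*Then, for each $\theta\in\{\theta_g,\theta_t\}$,*

$$\tilde\theta-\theta=O_p\Big\{N^{-1/2}+\frac{s_\beta\log d}{N}+\Big(\frac{s_\alpha\log d}{N}\Big)^{3/2}\log N\Big\}.$$

*If also $E_1\operatorname{var}(Y\mid X)\ge v_0$, $s_\beta=o(N^{1/2}/\log d)$ and $s_\alpha=o\{(N/\log N)^{2/3}/\log d\}$, then $\tilde V=O_p(N^{-1})$ and $\tilde V^{-1/2}(\tilde\theta-\theta)\to_d\mathcal N(0,1)$.*

If $s_\alpha<s_\beta\vee(N^{1/2}/\log d)$, Theorem 1 already attains the lower right rate in the table.

## 4. Lower bounds

Let $\mathcal P_{\rm OR}$ and $\mathcal P_{\rm PS}$ consist of the laws with a given $\gamma_n\le1-c_0$ that satisfy Assumptions 1 and 2, the two sparsity bounds, $\operatorname{var}(Y\mid X)\ge v_0$, and (OR) or (PS), respectively. Take $k_0,\kappa,v_0$ sufficiently small and $\sigma$ sufficiently large. Call $R_n$ a *lower bound* over $\mathcal P$ if, for some $c>0$ and both targets,

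$$\liminf_n\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P}P(|\hat\theta-\theta|\ge cR_n)>0.$$

The infimum is over functions of the labeled data and the stated unlabeled information.

**Theorem 3.** *Let $s_\alpha,s_\beta\ge2$. Put $s=s_\alpha\wedge s_\beta$ in (a), and $s=s_\alpha$ in (b) and (c). Suppose $s\le d^{1/3}$ and $s\lambda^2\log n\to0$.*

*(a) Given all unlabeled covariates, $N^{-1/2}+s\lambda^2$ is a lower bound over $\mathcal P_{\rm OR}\cap\mathcal P_{\rm PS}$.*

*(b) Given all unlabeled covariates, $(s_\alpha\lambda^2)^{3/2}$ is a lower bound over $\mathcal P_{\rm PS}$.*

*(c) Given $\bar X_0$, the quantity $s_\alpha\lambda^2$ is a lower bound over $\mathcal P_{\rm PS}$. If $n\gg d^4N^2$, it remains one given $(\bar X_0,\hat\Sigma_0)$.*

Part (a) adapts the standard argument for sparse regression. Parts (b) and (c) hold even when $\beta^*$ has only an intercept.

**Remark 3 (A polynomial gap).** Take $d=N^2$, $s_\alpha\asymp N^{3/5}$, $s_\beta\asymp N^{1/3}$ and $n=N^{11}$, so that (1) holds. Under (PS), the best rate from means and covariances is $N^{-2/5}\log N$. Third moments give valid confidence intervals of length $O_p(N^{-1/2})$.

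## 5. Discussion

Under a correct outcome model, the unlabeled mean gives the same minimax rate as the full records. Under a correct propensity model and a large unlabeled sample, three moments are needed and, up to a logarithm, suffice.

Several questions remain open. Theorem 2 is an information-theoretic result: its estimator takes exponential time, uses known sparsity bounds and relies on (PS). We do not know whether its factor $\log N$ is necessary. We have not optimized the conditions on $n$ in Theorems 2 and 3(c), so the value of second and third moments from smaller unlabeled samples is not settled. Finally, the tuning constants in Theorem 1 depend on those in Assumption 2, and we have not studied finite-sample performance.

## References

Agarwal, N., Bullins, B. and Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time. *J. Mach. Learn. Res.* 18.

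Athey, S., Imbens, G. and Wager, S. (2018). Approximate residual balancing. *J. R. Statist. Soc. B* 80.

Bradic, J., Chernozhukov, V., Newey, W. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Bradic, J., Wager, S. and Zhu, Y. (2019). Sparsity double robust inference of average treatment effects. arXiv:1905.00744.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression. *Ann. Statist.* 45.

Daubechies, I., Defrise, M. and De Mol, C. (2004). An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.* 57.

Hébert-Johnson, U., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration. *ICML*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46.

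Kim, M., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability. *Proc. Natl. Acad. Sci.* 119.

Kivinen, J. and Warmuth, M. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Inform. Comput.* 132.

Lee, D., Noarov, G., Pai, M. and Roth, A. (2022). Online minimax multiobjective optimization. arXiv:2108.03837.

Li, T. and Giessing, A. (2026). Algorithm-aware statistical inference in high-dimensional estimating equations. arXiv:2611.12287.

Liu, L., Wang, X. and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

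Sheng, Y., Sun, Y. and Huang, C.-Y. (2026). Transportable inference using target population summary statistics under covariate shift. arXiv:2603.02474.

Smucler, E., Rotnitzky, A. and Robins, J. (2019). A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts. arXiv:1904.03737.

Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. *Ann. Statist.* 48.

Wang, Y. and Shah, R. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Ann. Statist.* 52.

Yu, F., Qi, Z. and Zhang, Y. (2024). Semi-supervised inference using unlabeled summary statistics. arXiv:2411.15691.

Zhang, Y., Chakrabortty, A. and Bradic, J. (2023). The decaying missing-at-random framework. arXiv:2305.12789.

Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. *J. Causal Inference* 5.

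# Supplementary material

## A. Proof of results in Section 2

Until the central limit argument, we condition on the labels and assume $N/2\le n_L\le2N$ and $n_U\ge c_0n/2$. This event has probability tending to one. The two samples are then independent. The vector $\bar X_0-\zeta$ is sub-Gaussian with parameter $CN^{-1/2}$, so $\|\bar X_0-\zeta\|_\infty\le C\lambda$ with probability tending to one. We fix one training set. Fitted functions are held fixed inside $E_0$ and $E_1$. Assumption 2 gives $\|a^*\|_2+\|\beta^*\|_2\le C$.

### A.1 Auxiliary lemmas for Theorem 1

**Lemma A.1.** *Let $\|e\|_\infty,\|e'\|_\infty\le t/2$, $z=S_t(x+e)$ and $T(x)=\{i:|x[i]|>t/2\}$.*

*(a) The vector $z$ is supported on $T(x)$, and $|T(x)|\le4\|x\|_2^2/t^2$. Also $\|z\|_2\le\|x\|_2$ and $\|z-x\|_\infty\le3t/2$.*

*(b) If $\|y\|_0\le s$, then $\|z-y\|_2\le\|x-y\|_2+\frac32s^{1/2}t$ and $\|z\|_0\le s+4\|x-y\|_2^2/t^2$.*

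*(c) For every $y$, $\|z-S_t(y+e')\|_2\le\|x-y\|_2+\|(e-e')_{T(y)}\|_2$.*

*Proof.* We have $|z[i]|\le(|x[i]|-t/2)_+$ and $|z[i]-x[i]|\le3t/2$, which give (a). For (b), use the second inequality on the support of $y$ and the first off it. For (c), insert $S_t(y+e)$. The map $S_t$ is 1-Lipschitz in each coordinate, and both $S_t(y+e)$ and $S_t(y+e')$ vanish off $T(y)$. ∎

Put $M=N^{1/7}$. By Markov's inequality, all labeled outcomes satisfy $|Y_i|\le M$ with probability $1-O(N^{-1/7})$.

**Lemma A.2.** *Let $h$ be a fixed function with $|h|\le H(|Y|+G)$, where $\|G\|_{\psi_2}\le1$ under $P_1$. With probability at least $1-2d^{1-3j}$, either some $|Y_i|>M$, or*

$$\|(\mathbb P_{l,j}-E_1)hX\|_\infty\le CHj^2\lambda.$$

*Proof.* Take $H=1$ and $\xi=hX[i]\,1(|Y|\le M)$. For integers $k\ge2$,

$$E_1|\xi|^k\le2^k\big\{M^{k-2}\|Y\|_{L_4}^2\|X[i]\|_{L_{2k}}^k+E_1|GX[i]|^k\big\}\le k!\,C^kM^{k-2}.$$

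The batch has at least $cN/j^2$ observations. Bernstein's inequality and a union bound over $i$ give a deviation of at most $C(j^{3/2}\lambda+Mj^3\lambda^2)$ with the stated probability. This is at most $Cj^2\lambda$, because $\lambda\le N^{-1/4}$ implies $MJ\lambda\le C$. By Hölder's inequality, truncation changes the mean by at most $CP_1(|Y|>M)^{3/4}\le CM^{-6}\le C\lambda$. ∎

We compare three runs of the algorithm.

- The *actual run* is the one in Section 2.2.
- The *oracle run* performs Step 3 and the outcome correction in Step 4 on the same batches, with $a^*$ in place of $\hat a$. Its output is $\beta^\circ$.
- The *noise-free run* replaces batch averages by $E_1$ and $\bar X_0$ by $\zeta$, and omits rounding. Its outputs $\bar a,\bar c_\alpha,\bar\omega,\bar\beta$ are nonrandom. Population trajectories of this kind also appear in Li and Giessing (2026).

Every update has the form $S_t(x+e)$, where $x$ is obtained by replacing the current averages by their population values. Call the update *good* if $\|e\|_\infty\le t/2$. Let $\mathcal E$ be the event that all updates in all runs are good.

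**Lemma A.3.** *For large $\Lambda$, $P(\mathcal E)\to1$. On $\mathcal E$, the following statements hold for the actual run, and likewise for the noise-free run.*

*(a) The vectors $\hat a,\hat c_\alpha,\hat\beta$ have $\ell_2$ norm at most $C$, and $\|\hat\beta\|_0\le C\lambda^{-2}$.*

*(b) Inequality (4) holds.*

*(c) The vectors $\hat a-a^*$ and $\hat c_\alpha$ are $Cs_\alpha$-sparse, with $\ell_2$ norm at most $Cs_\alpha^{1/2}\lambda$.*

*(d) $\|\hat\beta-\beta^*\|_2\le C(s_\alpha+s_\beta)^{1/2}\lambda$. Under (OR), $\|\hat\beta-\beta^*\|_1\le Cs_\beta\lambda$.*

*Proof.* Let $\Sigma_a=E_1\phi'(X^\top a)XX^\top$ and $\rho=1-\eta e^{-B}\kappa<1$. The eigenvalues of $I-\eta\Sigma_a$ lie in $[0,\rho]$, and $\rho^J\le\lambda$ for large $N$. The population maps of Steps 2 and 3 are

$$F(a)=a+\eta\{\zeta-E_1\phi(X^\top a)X\},\qquad F_a(b)=b+\eta E_1\phi'(X^\top a)X(Y-X^\top b).$$

Both have Jacobian $I-\eta\Sigma_a$, so both are $\rho$-Lipschitz. Both have norm at most $C$ at zero. In Step 4, let $x_1$ be the population version of the starting vector, and let $x_j=(I-\eta\Sigma_a)z_{j-1}$, where $a$ is the propensity coefficient of the run.

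As long as the updates are good, Lemma A.1(a) gives, in every run,

$$\|a_j\|_2+\|b_j\|_2\le C,\qquad \|z_j\|_2\le\|x_j\|_2\le\rho^{j-1}\|x_1\|_2\le C\rho^j,\tag{6}$$

with constants free of $\Lambda$. Apply Lemma A.2 conditionally on the earlier batches and $\bar X_0$. The next noise is at most $Cj^2\lambda$ in Steps 2 and 3, and at most $Cj^2\rho^j\lambda$ in Step 4. Since $j^4\rho^j$ is bounded, that update is good for large $\Lambda$. The total failure probability is at most $C\sum_jd^{1-3j}+o(1)\to0$.

Lemma A.1(a) and (6) give, for either correction,

$$\|\hat c\|_2\le C\|x_1\|_2,\qquad \|\hat c\|_0\le\sum_j4\|x_j\|_2^2/\tilde t_j^{\,2}\le C\|x_1\|_2^2/\lambda^2.\tag{7}$$

Likewise $\|b_1\|_0\le C\lambda^{-2}$. Rounding moves $a_1$ by at most $\lambda$ and does not enlarge its support. This proves (a).

Since $\eta\Sigma_{\hat a}z_j=z_j-x_{j+1}$, summation gives

$$\Sigma_{\hat a}\hat c-x_1=\sum_{j\le J}(z_j-x_j)-x_{J+1}.$$

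The right side has sup norm at most $\frac32\sum_j\tilde t_j+C\rho^J\le C\lambda$. For the two corrections, the left side equals $E_1\hat\omega X-\zeta$ and $-E_1\hat vX(Y-X^\top\hat\beta)$, respectively. This proves (b).

We have $\phi(X^\top a^*)=\phi'(X^\top a^*)=r$, so $F(a^*)=a^*$. Lemma A.1(b) gives

$$\|a_j-a^*\|_2\le\rho\|a_{j+1}-a^*\|_2+\tfrac32s_\alpha^{1/2}t_j.$$

As $\sum_jj^2\rho^j<\infty$, both $a_2$ and $a_1$ are within $Cs_\alpha^{1/2}\lambda$ of $a^*$. The same lemma then gives $\|a_1\|_0\le Cs_\alpha$. For $\hat c_\alpha$ we have $\|x_1\|_2\le C\|\hat a-a^*\|_2$, so (7) proves (c).

Finally, put $g^*=E_1\hat vXw$. This vector vanishes under (OR), and in general $\|g^*\|_2\le C\|\hat a-a^*\|_2$. We have

$$\|F_{\hat a}(b)-\beta^*\|_2\le\rho\|b-\beta^*\|_2+\eta\|g^*\|_2.$$

The preceding argument gives $\|b_1-\beta^*\|_2\le C(s_\beta^{1/2}\lambda+\|g^*\|_2)$, and also $\|b_1\|_0\le Cs_\beta$ when $g^*=0$. For $\hat c_\beta$ we have $x_1=g^*+\Sigma_{\hat a}(\beta^*-b_1)$. Now (7) and the Cauchy–Schwarz inequality prove (d). ∎

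**Lemma A.4.** *We have*

$$\|\hat a-\bar a\|_2+\|\hat c_\alpha-\bar c_\alpha\|_2+\|\hat\beta-\bar\beta\|_2=o_p(1),\qquad \|\hat\beta-\beta^\circ\|_2=O_p(s_\alpha^{1/2}\lambda).$$

*Proof.* Mark the comparison run with primes, and put $\iota=(\log d)^{-1/2}$. For a vector $V$ produced by an update, let $\|V\|_*^2$ be the expectation of $\|V\|_2^2$ restricted to the event that all updates so far are good. Updates that share a batch count as simultaneous.

Apply Lemma A.1(c), with $y$ the population part of the comparison update. The set $T=T(y)$ is determined before the current batch. By (6), its size divided by the batch size is at most $Cj^{-2}\iota^2$ in Steps 2 and 3, and at most $Cj^6\rho^{2j}\iota^2$ in Step 4. Both bounds are at most $C\iota^2$. Suppose each coordinate of the difference between the two noise summands has conditional standard deviation at most $\varsigma$. Then the batch contributes at most $C\iota^2\varsigma^2$ to the conditional mean of $\|(e-e')_T\|_2^2$.

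For the noise-free comparison, $\varsigma\le C$ in Steps 2 and 3, and $\varsigma\le C\rho^j$ in Step 4. Here $T$ is nonrandom, so the unlabeled noise, where present, satisfies $E\|(\bar X_0-\zeta)_T\|_2^2\le C\iota^2$. Thus

$$\|a_j-a_j'\|_*\le\rho\|a_{j+1}-a_{j+1}'\|_*+C\iota,$$

and $\|\hat a-\bar a\|_*\le C\iota+\lambda$. Put $D=\iota+\lambda$ in this case.

For the oracle comparison, put $D=s_\alpha^{1/2}\lambda$. Lemma A.3(c) and Hölder's inequality give $\varsigma\le C(D+\|b-b'\|_2)$ in Step 3 and for $z_1$, where $b,b'$ are the current outcome iterates. For $j\ge2$ in Step 4, they give $\varsigma\le C(\rho^jD+\|z_{j-1}-z'_{j-1}\|_2)$.

In both comparisons, changing $a$ to $a'$ moves $F_a(b)$, $x_1$ and $\Sigma_a$ by at most $C\|a-a'\|_2$ in Euclidean or operator norm. Therefore

$$\begin{aligned}
\|b_j-b_j'\|_*&\le(\rho+C\iota)\|b_{j+1}-b_{j+1}'\|_*+CD,\\
\|z_1-z_1'\|_*&\le C\|b_1-b_1'\|_*+CD,\\
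\|z_j-z_j'\|_*&\le(\rho+C\iota)\|z_{j-1}-z_{j-1}'\|_*+C\rho^jD.
\end{aligned}$$

For large $d$, $\rho+C\iota\le(1+\rho)/2$. Summing gives $\|b_1-b_1'\|_*+\sum_j\|z_j-z_j'\|_*\le CD$. Markov's inequality finishes the proof. ∎

**Lemma A.5.** *With $s$ as in Theorem 1,*

$$(\bar X_0-\zeta)^\top(\hat\beta-\bar\beta)=o_p(N^{-1/2})+O_p(s\lambda^2).$$

*Proof.* Under (OR), Lemma A.3(d) gives $\|\hat\beta-\bar\beta\|_1\le Cs_\beta\lambda$. This proves the bound with $s_\beta$.

For the bound with $s_\alpha$, let $\beta(a)$ be the outcome coefficient produced by Steps 3 and 4 when $\hat a$ is replaced by a fixed $a$. It depends only on labeled data. We have $\hat\beta=\beta(\hat a)$ and $\beta^\circ=\beta(a^*)$.

On $\mathcal E$, the vector $\hat a$ belongs to the nonrandom set $\mathcal A$ of $Cs_\alpha$-sparse points of $(\lambda/d)\mathbb Z^d$ within distance $Cs_\alpha^{1/2}\lambda$ of $a^*$. Each coordinate has at most $Cd^{3/2}$ possible values, so $\log|\mathcal A|\le Cs_\alpha\log d$. Condition on the labeled data and apply a sub-Gaussian union bound. With probability tending to one,

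$$|(\bar X_0-\zeta)^\top\{\beta(a)-\beta^\circ\}|\le Cs_\alpha^{1/2}\lambda\,\|\beta(a)-\beta^\circ\|_2\quad\text{for all }a\in\mathcal A.$$

At $a=\hat a$, the right side is $O_p(s_\alpha\lambda^2)$ by Lemma A.4. That lemma also gives $\|\beta^\circ-\bar\beta\|_2=o_p(1)+O_p(s_\alpha^{1/2}\lambda)$. Since $\beta^\circ$ is independent of $\bar X_0$,

$$(\bar X_0-\zeta)^\top(\beta^\circ-\bar\beta)=O_p(N^{-1/2})\,\|\beta^\circ-\bar\beta\|_2=o_p(N^{-1/2})+O_p(s_\alpha\lambda^2).\qquad∎$$

### A.2 Proof of Theorem 1

*Bias.* By (3) and $E_1rX=\zeta$,

$$\mathrm{Bias}:=\zeta^\top\hat\beta+E_1\hat\psi-\theta_t=E_1(\hat\omega-r)(Y-X^\top\hat\beta).$$

Let $\Delta=\hat a-a^*$. Since $\phi'$ is Lipschitz, $|\hat\omega-r-\hat vX^\top(\Delta+\hat c_\alpha)|\le C(X^\top\Delta)^2$. Lemma A.3 gives

$$|\mathrm{Bias}|\le C\lambda\|\Delta+\hat c_\alpha\|_1+C\|\Delta\|_2^2\le Cs_\alpha\lambda^2.$$

Under (OR), we also have $\mathrm{Bias}=(\zeta-E_1\hat\omega X)^\top(\hat\beta-\beta^*)$, which is at most $Cs_\beta\lambda^2$ in absolute value.

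*Expansion.* Put $\bar\psi=\bar\omega(Y-X^\top\bar\beta)$. Lemmas A.3 and A.4 and Hölder's inequality give $E_1\bar\psi^4\le C$ and $E_1(\hat\psi-\bar\psi)^2=o_p(1)$. Each evaluation half is independent of its fit, so the centered average of $\hat\psi-\bar\psi$ over it is $o_p(N^{-1/2})$. With Lemma A.5, we obtain

$$\hat\theta_t-\theta_t=(\bar X_0-\zeta)^\top\bar\beta+(\mathbb P_L-E_1)\bar\psi+o_p(N^{-1/2})+O_p(s\lambda^2).$$

Now remove the conditioning on the labels. Let $\pi=0$ for $\theta_t$ and $\pi=\gamma_n$ for $\theta_g$, and put $h=\pi Y+(1-\pi)\bar\psi$. The ratios $n_L/N$ and $n_U/(n-N)$ tend to one in probability. Hence $\hat\theta-\theta=n^{-1}\sum_i\xi_i+o_p(N^{-1/2})+O_p(s\lambda^2)$, where

$$\xi=\frac{\Gamma}{\gamma_n}(h-E_1h)+\frac{(1-\pi)(1-\Gamma)}{1-\gamma_n}(X-\zeta)^\top\bar\beta+\frac{\pi}{\gamma_n}(\Gamma-\gamma_n)(E_1Y-\theta_t).$$

The average has mean zero and variance

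$$V=\frac{\operatorname{var}_1h}{N}+\frac{(1-\pi)^2\operatorname{var}_0(X^\top\bar\beta)}{n-N}+\frac{\pi(1-\pi)(E_1Y-\theta_t)^2}{n}\le\frac CN.$$

This proves (a).

*Nondegeneracy.* We show that $NV\ge c$ under the conditions of (b). Under (OR),

$$\operatorname{var}_1h\ge E_1\big[\{\pi+(1-\pi)\bar\omega\}^2\operatorname{var}(Y\mid X)\big].$$

If $\operatorname{var}(Y\mid X)\ge v_0$, use Jensen's inequality and $E_1\bar\omega\to1$, which is the intercept coordinate of (4). If $s_\alpha=o(N/\log d)$, then $\|\bar\omega-r\|_{L_4}\to0$, and the right side is at least $k_0^2v_0-o(1)$.

Under (PS) with $s=s_\alpha$, we again have $\|\bar\omega-r\|_{L_4}\to0$. Put $e=Y-X^\top\bar\beta$ and $g=\pi+(1-\pi)r\in[k_0,k_0^{-1}]$. Then $h-\pi X^\top\bar\beta-ge\to0$ in $L_2$. Suppose $NV\to0$ along a subsequence. Then

$$\pi^2\operatorname{var}_1(X^\top\bar\beta)\le\gamma_n\operatorname{var}_0(X^\top\bar\beta)/k_0\to0,$$

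so $\operatorname{var}_1(ge)\to0$. By (4), $E_1re\to0$. Since $E_1re=E_1(r/g)\,E_1(ge)+o(1)$, it follows that $E_1(ge)\to0$, and hence $E_1e^2\to0$. This contradicts $E_1re^2\ge E_1rw^2\ge k_0v_0$.

*Normality and variance estimation.* We have $E\xi^4\le C\gamma_n^{-3}$ and $E\xi^2\ge c\gamma_n^{-1}$. The Lyapunov ratio is therefore $O(N^{-1})$, and $V^{-1/2}(\hat\theta-\theta)\to_d\mathcal N(0,1)$.

Bernstein's inequality on a $1/4$-net of each coordinate sphere gives

$$\sup\{\mathbb P_U(X^\top u)^2:\|u\|_2=1,\ \|u\|_0\le m\}=O_p(1+m\log d/n_U).$$

The vector $\hat\beta_{\rm av}-\bar\beta$ is $C\lambda^{-2}$-sparse and has norm $o_p(1)$. Hence $\mathbb P_U\{X^\top(\hat\beta_{\rm av}-\bar\beta)\}^2=o_p(1)$. Also $\mathbb P_L(\hat\psi-\bar\psi)^2=o_p(1)$. Chebyshev's inequality for the remaining averages gives $N(\hat V-V)=o_p(1)$. This proves (b).

Under the condition in (c), Lemma A.3 gives $\|\bar\omega-r\|_{L_4}+\|\bar\beta-\beta^*\|_2\to0$. Replacing $(\bar\omega,\bar\beta)$ by $(r,\beta^*)$ thus changes $NV$ by $o(1)$. By the law of total variance, it turns $nV$ into $\sigma_g^2$ or $\sigma_t^2$. ∎

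## B. Proof of results in Section 3

Under (PS), $E_0h=E_1rh$, and the $L_p$ norms under $P_0$ and $P_1$ are equivalent. Write $\|h\|$ for the $L_2(P_0)$ norm. The hypotheses give $N^{-1/4}\le\epsilon=o(\tau)$, $\tau\to0$ and $s_\alpha\log d=o(N)$.

Let $\varrho$ be the largest value of $|(\mathbb P_U-E_0)h|$ over the at most $d^4$ monomials $h$ of degree at most four. Each has $L_p$ norm at most $Cp^2$. The Marcinkiewicz–Zygmund inequality with $p=\log d$ gives $E\varrho\le C(\log d)^{5/2}n^{-1/2}=o(N^{-2})$.

We condition on the labels, the unlabeled sample and the first labeled part. On an event of probability tending to one, $\varrho=o(N^{-2})$ and Lemma A.3 holds. In particular, $k\le Cs_\alpha$ and $\|\hat v-r\|_{L_4}+\|\hat\omega-r\|_{L_4}\le C\epsilon$.

### B.1 Auxiliary lemmas for Theorem 2

**Lemma B.1.** *Suppose $\|W\|_{L_4}\le C_0$ and, for every $g\in\operatorname{conv}\mathcal F$,*

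$$\|Q(g)\|_{\psi_1}\le C_0,\qquad E_0gQ(g)\ge\|Q(g)\|^2,\qquad E_0gW\le C_0(\|Q(g)\|+\tau).$$

*For large $A$ and small $\nu_0$, with probability at least $1-2(10d)^{-3s_\alpha}$, the output $q$ of the learner satisfies $\|q\|\le C$, $\|q\|_{\psi_1}\le C/\tau$ and*

$$|E_0(X^\top u)(X^\top u')(W-q)|\le C\tau\|u\|_2\|u'\|_2\quad\text{for all }k\text{-sparse }u,u'.\tag{8}$$

*Proof.* Let $G_i(f)=E_0f(W-q_i)$, and let $\mathbb E_i$ denote expectation given the observations before the $i$th. Clipping changes $W-q_i$ by at most $\epsilon W^2+\tau^{-1}(|Q(g_i)|-\ell)_+$. For large $A$, this has $L_2$ norm at most $C\epsilon$, and also $\|f-[f]_\ell\|\le N^{-1}$. Together with the bound on $\hat v-r$, this gives

$$|\mathbb E_i\xi_i(f)-G_i(f)|\le C\epsilon(1+\|q_i\|),\qquad \nu\,\mathbb E_i\xi_i(f)^2\le C\nu_0\tau(1+\|q_i\|^2).$$

For small $\nu_0$, we have $|\nu\xi_i(f)|\le1$. Put $\vartheta_i=\tau(1+\|q_i\|^2)/8$. Since $e^y\le1+y+y^2$ on $[-1,1]$, for large $N$,

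$$\mathbb E_ie^{\pm\nu\xi_i(f)}\le1\pm\nu G_i(f)+\nu\vartheta_i.$$

The map $G_i$ is linear. The following two processes are therefore nonnegative supermartingales starting at $|\mathcal F|$:

$$\sum_f\exp\Big[\nu\sum_{l\le i}\{\xi_l(f)-G_l(g_l)-\vartheta_l\}\Big],\qquad \sum_f\exp\Big[\nu\sum_{l\le i}\{G_l(f)-\xi_l(f)-\vartheta_l\}\Big].$$

Let $m\asymp N$ be the number of observations and $x=3s_\alpha\log(10d)$. By Markov's inequality, with probability at least $1-2e^{-x}$, both processes are at most $|\mathcal F|e^x$ at time $m$. Then, for every $f\in\mathcal F$,

$$E_0f(W-q)\le\frac{2(\log|\mathcal F|+x)}{\nu m}+\frac1m\sum_{i\le m}\{G_i(g_i)+2\vartheta_i\}.$$

Since $\log|\mathcal F|+x\le CN\epsilon^2$, the first term is at most $C\tau$. The hypotheses give $G_i(g_i)\le C_0\tau(1+\|q_i\|)-\tau\|q_i\|^2$. Thus

$$\max_{f\in\mathcal F}E_0f(W-q)+\frac{\tau}{2m}\sum_{i\le m}\|q_i\|^2\le C\tau.$$

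The class $\mathcal F$ is symmetric, so the maximum is nonnegative. Convexity gives $\|q\|\le C$, and the net property gives (8). The $\psi_1$ bound holds for each $q_i$, hence for their average. ∎

**Lemma B.2.** *For large $N$, the map $Q$ defined by (5) satisfies, for every $g\in\operatorname{conv}\mathcal F$,*

$$\|E_0XQ(g)\|_\infty\le2/N,\qquad E_0gQ(g)\ge\|Q(g)\|^2,\qquad \|Q(g)\|_{\psi_1}\le C,\qquad |(\mathbb P_U-E_0)Q(g)|\le1/N.$$

*Proof.* The coefficients of $g$ have $\ell_1$ norm at most $k\le N$. Hence $\mathbb P_Ug^2\le E_0g^2+\varrho N^2\le C$. Comparing $b=b(g)$ with zero in (5) gives $\|b\|_1\le N\mathbb P_Ug^2/2\le CN$. Therefore

$$\|(\mathbb P_U-E_0)XQ(g)\|_\infty\le CN\varrho\le1/N.$$

The intercept coordinate is the last claim. The optimality conditions for (5) are $\|\mathbb P_UXQ(g)\|_\infty\le1/N$ and $b^\top\mathbb P_UXQ(g)=\|b\|_1/N$. They give the first claim and $b^\top E_0XQ(g)\ge0$, which is the second. It follows that $\|Q(g)\|\le\|g\|$, so $\|X^\top b\|\le2\|g\|$ and $\|b\|_2\le C$. This gives the third claim. ∎

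### B.2 Proof of Theorem 2

Put $x=X^\top(\hat a-a^*)$ and $y=X^\top\hat c_\alpha$. If $|x|\le1$, the choice of $B$ gives $\hat v=re^x$ and $\hat\omega=re^x(1+y)$. If $|x|>1$, then $\hat v\le C$ and $|\hat\omega|\le C(|x|+|y|)$. In both cases,

$$|\hat v-r-rx|\le Cx^2,\qquad |\hat\omega-r-r\{x+y+x(x/2+y)\}|\le C(|x|^3+x^2|y|).\tag{9}$$

By Lemma A.3(c), the right sides have $L_2$ norms at most $C\epsilon^2$ and $C\epsilon^3$.

*The coefficient $\check\beta$.* The hypotheses of Lemma B.1 hold for $W_u$ and $Q(g)=g$. By a union bound, its conclusion holds for all $u\in\mathcal N_{2s_\beta}$ with probability tending to one. Use (9), and (8) with one factor equal to the intercept, to obtain

$$|E_0q_u+E_1\hat v(W_u-q_u)-E_0W_u|=|E_1(\hat v-r)(W_u-q_u)|\le C\epsilon\tau.$$

Also $|(\mathbb P_U-E_0)q_u|\le\varrho k/\tau=o(N^{-1/2})$.

The variables $\hat v(W_u-q_u)$ have bounded variance. With $K$ groups, Chebyshev's and Hoeffding's inequalities show that the median of means has error at most $C(K/N)^{1/2}$ with probability at least $1-e^{-K/8}$. Our choice of $K$ permits another union bound. Since $E_0W_u=u^\top(E_0XX^\top)\beta^*$ and $s_\beta\varrho=o(N^{-1})$,

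$$\max_u|\hat\mu_u-u^\top(\mathbb P_UXX^\top)\beta^*|\le C(s_\beta^{1/2}\lambda+\epsilon\tau).$$

By definition, the same bound holds for $\check\beta$. The vector $h=\check\beta-\beta^*$ is $2s_\beta$-sparse, so

$$(k_0\kappa-2s_\beta\varrho)\|h\|_2^2\le\mathbb P_U(X^\top h)^2\le2\|h\|_2\max_u|u^\top(\mathbb P_UXX^\top)h|.$$

Consequently,

$$\|\check\beta-\beta^*\|_2\le C(s_\beta^{1/2}\lambda+\epsilon\tau)=o(\tau).\tag{10}$$

*The polynomial $q$.* Let $W=Y-X^\top\check\beta$. By $E_0Xw=0$ and (10), $E_0gW=E_0Q(g)w+o(\tau)$ uniformly in $g$. With Lemma B.2, this verifies the hypotheses of Lemma B.1, with $C_0$ free of $A$ and $\nu_0$. By (10), inequality (8) also holds with $w$ in place of $W$. Lemma B.2 further gives

$$\|E_0Xq\|_\infty\le\frac{2}{N\tau},\qquad |(\mathbb P_U-E_0)\hat m|\le\frac{C}{N\tau}=o(N^{-1/2}).$$

*Bias.* Up to $o(N^{-1/2})$, the conditional bias of $\tilde\theta$ for $\theta_t$ is

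$$E_1(\hat\omega-r)(Y-\hat m)=(E_1\hat\omega X-\zeta)^\top(\beta^*-\check\beta)+E_1(\hat\omega-r)(w-q).$$

By (4) and (10), the first term is at most $Cs_\beta^{1/2}\lambda(s_\beta^{1/2}\lambda+\epsilon\tau)\le C(s_\beta\lambda^2+\epsilon^2\tau)$ in absolute value. Expand the second term by (9).

- The linear part is $-E_0(x+y)q$. Its size is at most $Cs_\alpha^{1/2}\epsilon/(N\tau)=o(N^{-1/2})$.
- The quadratic part is $E_0x(x/2+y)(w-q)$. Its size is at most $C\epsilon^2\tau$ by (8).
- The remainder is at most $C\epsilon^3$, because $\|w-q\|\le C$.

The bias is therefore $O(s_\beta\lambda^2+\epsilon^3\log N)+o(N^{-1/2})$.

*Fluctuation.* Put $\Psi=\hat\omega(Y-\hat m)$. Since $\|(\hat\omega-r)q\|\le C\epsilon/\tau\le C$, we have $E_1\Psi^2\le C$. The fifth part is independent of all fits, so Chebyshev's inequality gives the stated rate.

Hölder's inequality gives $E_1\Psi^4\le C\tau^{-4}\le CN/\ell^4=o(N)$. Under the additional hypotheses, the bias is $o(N^{-1/2})$, and

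$$\operatorname{var}_1\Psi\ge E_1\hat\omega^2\operatorname{var}(Y\mid X)\ge k_0^2v_0-o(1).$$

Conditional applications of Lyapunov's theorem and Chebyshev's inequality give asymptotic normality and consistency of the sample variance. Finally, $|\theta_g-\theta_t|\le C\gamma_n=o(N^{-1/2})$, so the conclusions hold for both targets. ∎

## C. Proof of results in Section 4

Write $X=(1,Z^\top)^\top$. Draw $u\in\mathbb R^{d-1}$ with $s-1$ entries equal to $(s-1)^{-1/2}$ on a uniformly chosen support. Put $T=u^\top Z$ and $\delta^2=c_1(s-1)\lambda^2$ for a small constant $c_1$. In each construction we specify $P_0$ and set

$$dP_1\propto e^{-\delta T}dP_0.\tag{11}$$

The density ratio is log-linear in $X$, so Assumption 1 and (PS) hold with $\|a^*\|_0\le s$. The *null* is the same construction with $\delta=0$. Below, $e$ is an independent standard normal variable. The bound on $r$ will be enforced at the end.

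**Construction (a).** Under $P_0$, let $Z\sim\mathcal N(0,I)$ and $Y=\delta(T+\delta)+(1-\delta^2)^{1/2}e$. Then (OR) holds, $\|\beta^*\|_0\le s$ and $\theta_t=\delta^2$. Under $P_1$, $T\sim\mathcal N(-\delta,1)$ and $Y\sim\mathcal N(0,1)$.

**Construction (b).** Under $P_0$, let $Z\sim\mathcal N(0,I)$, and let $Y\in\{-1,1\}$ have conditional mean $\delta(\cos T-\mathrm e^{-1/2}\cos\delta)$. By symmetry, $\operatorname{cov}_0(Z,Y)=0$, so $\beta^*$ has only an intercept. We have $\theta_t=\mathrm e^{-1/2}\delta(1-\cos\delta)\asymp\delta^3$. Under $P_1$, $Y$ is a fair sign.

**Construction (c).** Under $P_0$, let $D$ be a latent fair sign, and put

$$v_D=1+D/2,\qquad \tilde v_D=v_D-\delta^2/16,\qquad m_D=\delta D/4-\delta\tilde v_D,\qquad b=-\frac{\delta}{4+\delta^2/4}.$$

Given $D$, let

$$Z\sim\mathcal N\big(\delta Du/4,\ v_DI-\delta^2uu^\top/16\big),\qquad Y=D+b(T-m_D)+(1-b^2\tilde v_D)^{1/2}e.$$

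Then $E_0Z=0$ and $E_0ZZ^\top=I$ for every $u$. Direct calculation gives

$$E_0ZY=\{\delta/4+b(1+\delta^2/16)\}u=0,\qquad \theta_t=b\delta(1-\delta^2/16).$$

Thus $\beta^*$ has only an intercept, and $|\theta_t|\asymp\delta^2$. Moreover,

$$E_0\{\exp(-\delta T)\mid D\}=\exp(-\delta^2D/4+\delta^2\tilde v_D/2)$$

does not depend on $D$. Under $P_1$, therefore, $D$ is still fair, $T\mid D\sim\mathcal N(m_D,\tilde v_D)$ and $Y\mid D\sim\mathcal N(D,1)$.

In all three constructions $E_1Y=0$, so $\theta_g=(1-\gamma_n)\theta_t$. Under the null, both targets are zero.

### C.1 Auxiliary lemmas for Theorem 3

**Lemma C.1.** *For small $c_1$, the law of the labels and labeled data, mixed over $u$, is within $o(1)$ of its null law in total variation.*

*Proof.* In (a) and (b), put $G=Z$ and $\xi=Y$. In (c), reveal $D$, and put $G=Z/v_D^{1/2}$ and $\xi=(D,Y)$. Under the null, $G\sim\mathcal N(0,I)$ is independent of $\xi$.

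The likelihood ratio of one labeled observation has the form $\mathcal L_u=\mathcal L(u^\top G,\xi)$. The law of $\xi$ is unchanged, so $E(\mathcal L_u\mid\xi)=1$ under the null. Also $E(\mathcal L_u-1)^2\le C\delta^2$. In (a) and (c), this holds because the relevant bivariate normal laws have parameters that differ by $O(\delta)$. In (b), it follows from

$$\mathcal L_u=\exp(-\delta T-\delta^2/2)\,\{1+\delta Y(\cos T-\mathrm e^{-1/2}\cos\delta)\}.$$

Expand $\mathcal L(\cdot,\xi)$ in orthonormal Hermite polynomials, with coefficients $h_j(\xi)$. For an independent copy $u'$ of $u$, we have $u^\top u'\in[0,1]$, and

$$E(\mathcal L_u\mathcal L_{u'}\mid u,u')=1+\sum_{j\ge1}Eh_j(\xi)^2\,(u^\top u')^j\le1+C\delta^2u^\top u'.$$

Let $K$ be the size of the intersection of the two supports. The chi-squared divergence of the mixture satisfies

$$1+\chi^2\le E(1+C\gamma_n\delta^2u^\top u')^n\le Ed^{\,Cc_1K}\le\Big\{1+\frac{(s-1)d^{\,Cc_1}}{d-1}\Big\}^{s-1}.$$

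The last step uses the fact that a convex function of a hypergeometric variable has expectation at most that under the corresponding binomial law (Hoeffding, 1963, Theorem 4). Since $s\le d^{1/3}$, the bound tends to one if $Cc_1\le1/6$. ∎

**Lemma C.2.** *In construction (c), for each $u$, the law of $\bar X_0$ is within $C\delta$ of its null law in total variation.*

*Proof.* Condition on the unlabeled signs $D_i$, whose law is the same under the null. Let $\bar D$ and $\bar v$ be the averages of $D_i$ and $v_{D_i}$. The component of the sample mean orthogonal to $u$ has its null law and is independent of the component along $u$. The latter has law $\mathcal N\{\delta\bar D/4,(\bar v-\delta^2/16)/n_U\}$, against $\mathcal N(0,\bar v/n_U)$ under the null. The Kullback–Leibler divergence is at most $C(\delta^2n_U\bar D^2+\delta^4)$, with expectation $O(\delta^2)$. Apply Pinsker's inequality. ∎

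Matching two population moments does not by itself match the laws of the sample moments, because their fluctuations depend on higher moments. We hide these fluctuations with a small random affine map. Let $H$ be a $(d-1)\times d$ matrix of independent $\mathcal N\{0,(Nd)^{-2}\}$ entries, drawn once as part of the prior. In construction (c) and its null, replace $Z$ by $Z+HX$ under $P_0$, keeping $Y$ unchanged. Define $P_1$ by (11), with $T$ computed from the new $Z$. This *masked* construction preserves $\theta_t$ and $\operatorname{cov}_0(Z,Y)=0$. With probability tending to one, $\|H\|_F\le2/N$.

**Lemma C.3.** *Suppose $n\gg d^4N^2$. In the masked construction, the joint laws of the labeled data and $(\bar X_0,\hat\Sigma_0)$ under the two priors are within $o(1)$ in total variation.*

*Proof.* Fix $u$ and suppose $\|H\|_F\le2/N$. Given $D$, the pair $(Z,Y)$ is Gaussian under $P_0$ and $P_1$, with covariance eigenvalues bounded above and below. The mask changes its conditional means, its conditional covariances in Frobenius norm, and $P_1(D=1)$ by $O(\|H\|_F)$. The Kullback–Leibler divergence between the masked and unmasked labeled samples is thus $O(N\|H\|_F^2)=o(1)$. We may therefore replace the labeled sample by an unmasked one, independent of $H$.

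Let $\bar Z$ and $\hat S$ be the unlabeled sample mean and covariance before masking, and put

$$M=\begin{pmatrix}1&0\\ \bar Z&\hat S^{1/2}\end{pmatrix},\qquad \tilde H=\{(0,\ I)+H\}M.$$

The masked mean is the first column of $\tilde H$. The masked covariance is the remaining block times its transpose. Given $M$, the rows of $\tilde H$ are independent Gaussian vectors with covariance $(Nd)^{-2}M^\top M$. If $\|M-I\|_F\le1/2$, the Gaussian formula bounds their joint Kullback–Leibler divergence from the law at $M=I$ by

$$C(N^2d^2+d)\|M-I\|_F^2.$$

Before masking, $E_0Z=0$ and $E_0ZZ^\top=I$. Also $\|\hat S^{1/2}-I\|_F\le\|\hat S-I\|_F$. Hence $\|M-I\|_F^2=O_p(d^2/n)$, and the divergence is $O_p(d^4N^2/n)=o_p(1)$.

Under both priors, and uniformly in $u$, the summary is thus within $o(1)$ of one fixed law. Given $u$ and the labels, it is independent of the unmasked labeled sample. Lemma C.1 finishes the proof. ∎

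### C.2 Proof of Theorem 3

Restrict the prior on $H$ to $\|H\|_F\le2/N$, at a cost of $o(1)$ in total variation. The mask then changes $E_1Y$ by $O(N^{-1})=o(\delta^2)$. All the constructed laws satisfy Assumption 2(b), Assumption 2(c) and $\operatorname{var}(Y\mid X)\ge1/2$, with absolute constants, for large $n$.

To obtain Assumption 2(a), condition both $P_0$ and $P_1$ on $\{|T|\le1/\delta\}$. The density ratio stays log-linear and now lies in $[\mathrm e^{-2},\mathrm e^2]$. The removed event has probability at most $\varpi=C\exp(-c/\delta^2)$ under both laws. Since $\delta^2\log n\to0$, we have $n\varpi^{1/2}\to0$ and $\varpi^{1/2}=o(\delta^3)$. Conditioning changes the law of the data by at most $n\varpi$ in total variation. It changes first and second moments by $O(\varpi^{1/2})$ in Euclidean and operator norm, and the other regularity constants by bounded factors.

Conditioning preserves (OR) in (a), and preserves $\operatorname{cov}_0(Z,Y)=0$ in (b) by symmetry. In (c), restore this identity by replacing $Y$ with $Y-Z^\top h$, where

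$$h=\operatorname{cov}_0(Z)^{-1}\operatorname{cov}_0(Z,Y),\qquad \|h\|_2=O(\varpi^{1/2}).$$

Because $Y$ contains independent Gaussian noise of variance at least $1/2$, this changes the law of the labeled data by $O(N\varpi^{1/2})=o(1)$. The modified laws lie in the required classes, and their targets have moved by $o(\delta^3)$.

In (a) and (b), the unlabeled covariates have their null law before conditioning, so Lemma C.1 applies to the full data. In (c), use Lemmas C.1 and C.2 for the mean, and Lemma C.3 for the mean and covariance. In each case, the two mixtures are within $o(1)$ in total variation. Their targets are separated by $c\delta^2$ in (a) and (c), and by $c\delta^3$ in (b). An estimator with error below half the separation would distinguish the mixtures. Its worst-case probability of a larger error is therefore at least $1/2-o(1)$. Since $\delta^2\asymp s\lambda^2$, this gives all the sparsity terms.

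For the term $N^{-1/2}$, take $P_0=P_1$ with $Z\sim\mathcal N(0,I)$ independent of $Y$. Compare $Y\sim\mathcal N(0,1)$ with $Y\sim\mathcal N(N^{-1/2},1)$. The Kullback–Leibler divergence of the data is $1/2$, so the total variation distance is at most $1/2$. The same testing argument applies. Taking the larger of the two bounds completes (a). ∎
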